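\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}

\title{Learning Intersections of Many Halfspaces through Their Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms for learning an intersection of $k$ halfspaces in $\R^n$ under the Gaussian distribution take time superpolynomial in $k$, even on clean data. We give a proper learning algorithm that runs in time $\poly(n,\kappa,1/\eps)$ {\em for every $k\le n$}, provided that each unit normal is at distance at least $1/\kappa$ from the span of the others. In particular, an arbitrary intersection of up to $n$ halfspaces is learnable in fully polynomial time once its normals receive an inverse-polynomial random perturbation. The algorithm tolerates nasty noise of rate $\eta$, with dimension-independent error $\poly(k,\kappa)\cdot\tilde O(\eta)$. Under the same independence condition, we learn depth-two threshold circuits in which every hidden unit makes a noticeable contribution to the decision boundary.

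These results come from a reconstruction theorem. Given approximate constant-degree Chow parameters of {\em any} bounded function of $k$ independent halfspaces, we efficiently recover each halfspace along which the function has a noticeable average jump. The algorithm solves a linear system for the affine symmetries of the unknown function, and then diagonalizes a random symmetry. Its correctness rests on a new robust inverse theorem: an affine vector field that appears to preserve the low-degree Chow parameters must be nearly tangent to each such hyperplane.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Intersections of halfspaces are among the oldest test cases for learning algorithms. One halfspace can be fitted by linear programming. With several, a negative example does not say which halfspace rejected it, and this approach breaks down. Much of the progress has therefore been made under the standard Gaussian distribution. Here the ambient dimension $n$ is no longer an obstacle, because low-order moments reveal the span of the normals~\cite{Vem10}. The obstacle is the number $k$ of halfspaces. Even for clean data and constant error, the best known running time is $\poly(n,k)+k^{O(\log k)}$~\cite{KOS08,Vem10}.

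Diakonikolas, Kane and Stewart~\cite{DKS18} studied this problem with {\em nasty noise}, where an adversary replaces an $\eta$-fraction of the examples. They showed how to estimate the low-degree Chow parameters of any bounded function in this model. For a polynomial threshold function, these parameters are enough to reconstruct the target. For an intersection of halfspaces, they use the parameters only to locate the span of the normals. The halfspaces themselves are then found by exhaustive search, in time $(k/\eta)^{O(k^2)}$. This suggests a question:
\begin{quote}
{\em Can the individual halfspaces be computed from a constant number of levels of Chow parameters, robustly and in time polynomial in $k$?}
\end{quote}

\paragraph{Overview of Our Results.}
We show that they can, whenever the normals are linearly independent with a polynomial condition number. No orthogonality, randomness or margin is required, the thresholds are arbitrary, and $k$ may be as large as $n$. The condition holds after a small random perturbation of any $k\le n$ normals. To our knowledge, no fully polynomial-time learner was known under this condition, even without noise.

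The method does not use convexity. It applies to any function of the $k$ halfspaces, and so it can recover the first layer of a threshold network without knowing the layers above it.

We do not settle the worst-case problem, in which the normals may be linearly dependent. For the more general classes that we treat, some nondegeneracy is needed. For each fixed $k$, there is a depth-two threshold circuit with $k$ parallel hidden units whose rotations require statistical query complexity $n^{\Omega(k)}$~\cite{DKZ20}. Our polynomials have large degree, and we have not tried to optimize them.

\subsection{Noise Models}

In the nasty noise model~\cite{BEK02}, examples $(x,f(x))$ are drawn independently with $x\sim N(0,I)$. An adversary who sees everything then replaces up to an $\eta$-fraction of them by arbitrary labeled points. We call the result an {\em $\eta$-corrupted} sample. The learner is given $\eta\in(0,1/3)$, and the error of a hypothesis is its probability of disagreeing with $f$ under $N(0,I)$. Clean data is $\eta$-corrupted for every $\eta$, so all our results apply to ordinary PAC learning. We write $\tilde O(\eta)$ for $O(\eta\log^{C}(1/\eta))$, with $C$ an absolute constant.

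\subsection{Previous Work}

Polynomial regression learns intersections of $k$ halfspaces in time $n^{O(\log k/\eps^4)}$~\cite{KOS08}, and the exponent was recently improved to $\tilde O(\log k/\eps^2)$~\cite{PSW26}. A logarithmic exponent is nearly optimal for statistical query algorithms that must reach error $\mathrm{opt}+\eps$ on arbitrary labels~\cite{HSSV22}.

The nasty-noise algorithm of~\cite{DKS18} has error $\tilde O(k^{4/11}\eta^{1/11})$. For adversarial label noise, Diakonikolas, Iakovidis, Kane and Zarifis~\cite{DIKZ25} obtained error $k\,\tilde O(\eta)+\eps$ in time $\poly(n)2^{\poly(k/\eps)}$. Later work reaches error $(1+c)\eta+\eps$ for arbitrary functions of $k$ halfspaces and for more general marginals~\cite{DKM26,DIKM26}, and gives proper agnostic learners~\cite{TV26}. These results do not assume independence, and several have a better dependence on $k$ in the error than ours. All of their running times are superpolynomial in $k$.

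Linear independence is the usual route to polynomial time in neighboring problems. Independent component analysis learns parallelepipeds and simplices from uniform samples~\cite{FJK96,AGR13}. It does not apply here, since a Gaussian restricted to a non-orthogonal cone is not a linear image of a product measure. Tensor methods learn one-hidden-layer networks with independent weights and a {\em linear} output~\cite{JSA15,ATV21}, whose Hermite tensors have rank $k$. A nonlinear output introduces interactions among the units and destroys this structure. Goel and Panigrahy~\cite{GP19} recover a lowest layer when its thresholds are so high that these interactions are small.

Several of our ingredients have precedents. Kayal~\cite{Kay12} recovered hidden linear changes of variables in polynomials from the Lie algebra of their symmetries, and we adapt that idea to noisy moments. The differential equations satisfied by orthant indicators are known, and are used to compute orthant probabilities~\cite{KT15}. Our diagonalization step is a relative of the matrix pencil method for tensors~\cite{LRA93}. We fit the top gate by subsampling, in the manner of Kearns and Li~\cite{KL93}.

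\subsection{Preliminaries}

We write $\gamma$ for both the standard Gaussian measure and its density, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2(\gamma)$ norm. Let $\cP_j$ be the space of polynomials of degree at most $j$. For a linear functional $\Lambda$ on polynomials, set
\[
\|\Lambda\|_j=\sup\{|\Lambda(r)| : r\in\cP_j,\ \|r\|\le1\}.
\]
The Chow parameters of $f$ are the values of the functional $\chi(r)=\E[fr]$. We use real arithmetic, including eigenvalue computations.

\begin{fact}[{\cite[Theorem 1.1]{DKS18}}]\label{fact:chow}
Let $f:\R^n\to[-1,1]$. From an $\eta$-corrupted sample of size $\poly(n^j,1/\eta)$, one can compute in polynomial time a functional $\hat\chi$ on $\cP_j$ such that, with probability at least $9/10$, $\|\hat\chi-\chi\|_j\le\eta\cdot O_j(\log(1/\eta))^{j/2}$.
\end{fact}

Throughout, $\ell_i(x)=u_i\cdot x-\theta_i$ with $|u_i|=1$, for $i\in[k]$. We write $H_i=\{\ell_i=0\}$ and $h_i=\mathbf 1\{\ell_i\ge0\}$. The target is
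\[
f=F(h_1,\ldots,h_k),\qquad F:\{0,1\}^k\to[-1,1].
\]
Boolean functions take values in $\{0,1\}$.

\begin{definition}[Independent Halfspaces]
The halfspaces are {\em $\kappa$-independent} if each $u_i$ is at distance at least $1/\kappa$ from the span of the others. Equivalently, the dual basis $a_1,\ldots,a_k$ of $U=\mathrm{span}(u_1,\ldots,u_k)$, defined by $a_i\in U$ and $a_i\cdot u_j=\delta_{ij}$, satisfies $|a_i|\le\kappa$.
\end{definition}

Let $\Delta_if(x)$ be the change in $F(h(x))$ when its $i$th input is switched from $0$ to $1$. With $dS$ denoting surface measure, define
\[
m_i(r)=\int_{H_i}(\Delta_if)\,r\,\gamma\,dS,\qquad w_i=\int_{H_i}|\Delta_if|\,\gamma\,dS .
\]
For Boolean $F$, the {\em weight} $w_i$ is the Gaussian surface area of the part of the decision boundary that lies in $H_i$. Call $F$ {\em unate} if it is nondecreasing or nonincreasing in each input. Conjunctions and linear threshold functions (LTFs) are unate. For unate $F$ we have $\|m_i\|_0=w_i$.

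An {\em affine vector field} is a map $b(x)=Bx+\beta$, with norm $\|b\|^2=\|B\|_F^2+|\beta|^2$. We regard a vector as a constant field. The derivative along $b$ and its adjoint in $L_2(\gamma)$ are
\[
\partial_br=b\cdot\nabla r,\qquad \partial_b^*r=(b\cdot x-\tr B)\,r-\partial_br .
\]
We set $\Lambda_b(r)=\chi(\partial_b^*r)$. This is the correlation of $r$ with the derivative of $f$ along $b$. Gaussian hypercontractivity, together with $\E|\nabla r|^2\le j\|r\|^2$ on $\cP_j$, gives the following dimension-free bounds for $r\in\cP_j$ and affine $g$:
\begin{equation}\label{eq:norms}
\|gr\|\le O_j(\|g\|\,\|r\|),\qquad \|\partial_br\|+\|\partial_b^*r\|\le O_j(\|b\|\,\|r\|).
\end{equation}

\subsection{Our Results}

All our algorithms are given $k$ and $\kappa$. We begin with the reconstruction procedure on which the others are built.

\begin{theorem}[Reconstructing Halfspaces from Chow Parameters]\label{thm:rec-informal}
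Fix $d\ge0$. Let $f$ be any bounded function of $k$ halfspaces that are $\kappa$-independent and satisfy $|\theta_i|\le L$. Given $\hat\chi$ with $\|\hat\chi-\chi\|_{d+13}\le\xi$, a $\poly(n,\kappa,1/\xi)$-time algorithm outputs $k$ affine functions. With high constant probability, each $\ell_i$ with $\|m_i\|_d\ge\poly(k,\kappa,L)\,\xi$ agrees with one of them, up to scaling, to within $\poly(k,\kappa,L)\,\xi/\|m_i\|_d$.
\end{theorem}

Our main learning result needs no bound on the thresholds or on the weights.

\begin{theorem}[Learning Intersections of Many Halfspaces with Nasty Noise]\label{thm:int}
Let $f$ be an intersection of $k$ halfspaces in $\R^n$ that are $\kappa$-independent. There is an algorithm that uses $\poly(n,\kappa,1/\eta)$ time and $\eta$-corrupted samples and, with probability at least $2/3$, outputs an intersection of at most $k$ halfspaces with error $\poly(k,\kappa)\cdot\tilde O(\eta)$. In particular, on clean data it reaches error $\eps$ in time $\poly(n,\kappa,1/\eps)$.
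\end{theorem}

\begin{corollary}[Smoothed Analysis]\label{cor:smooth}
Take any $k\le n$ halfspaces with unit normals, and add an independent $N(0,\sigma^2I/n)$ vector to each normal, where $0<\sigma\le1$. With probability $0.99$ over the perturbation, the resulting intersection is properly learnable to error $\eps$ in time $\poly(n,1/\sigma,1/\eps)$. If $k\le n/2$, the error under nasty noise is $\poly(k/\sigma)\cdot\tilde O(\eta)$.
\end{corollary}

The next theorem extends these guarantees to nonconvex concepts.

\begin{theorem}[Learning Threshold Circuits with Nasty Noise]\label{thm:circ}
Let $f=F(h_1,\ldots,h_k)$, where $F$ is Boolean and unate and the halfspaces are $\kappa$-independent. There is a bound $\eps_*=\poly(k,\kappa)\cdot\tilde O(\eta)$ for which the following tasks can be solved with probability at least $2/3$, using $\poly(n,\kappa,1/\eta)$ time and $\eta$-corrupted samples.
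\begin{itemize}
\item[(a)] Find $k$ halfspaces such that some Boolean function of them has error at most $\eps_*$.
\item[(b)] If $F$ is an LTF and every $w_i\ge\eps_*$, find a depth-two threshold circuit with $k$ hidden units and error at most $\eps_*$.
\end{itemize}
\end{theorem}

On clean data, part (b) gives error $\eps$ in time $\poly(n,\kappa,1/\eps,1/\min_iw_i)$, with no bound on the coefficients of the top gate. The following structural result underlies all of these theorems.

\begin{theorem}[Robust Inverse Symmetry]\label{thm:sym-informal}
Fix $p\ge0$, and let $f$ be as in Theorem~\ref{thm:rec-informal}. For every affine vector field $b$ and every $i$, there is a scalar $t_i$ with
\[
\|m_i\|_p\cdot\|u_i\cdot b-t_i\ell_i\|\le\poly(k,\kappa,L)\cdot\|\Lambda_b\|_{p+7}.
\]
\end{theorem}

The equation $u_i\cdot b=t_i\ell_i$ says exactly that $b$ is tangent to $H_i$.

\subsection{Our Techniques}

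\paragraph{Symmetries Are Linear Constraints.}
The algorithm of~\cite{DKS18} looks for directions in which $f$ does not change, that is, for its translation symmetries. Inside $U$ there need be none. However, $f$ has other symmetries there. Multiplying one coordinate $\ell_i$ by a positive constant, while keeping the others fixed, changes no label. So $f$ has zero derivative along the field $\ell_ia_i$. The condition $\Lambda_b=0$ is {\em linear} in $b$, and its coefficients are Chow parameters of $f$. We can therefore search for symmetries by linear algebra.

\paragraph{Ruling Out False Symmetries.}
We can test the condition only against low-degree polynomials. The derivative of $f$ along $b$ is a sum of signed measures on the $k$ hyperplanes, and their low moments might cancel. The obvious test that isolates one hyperplane vanishes on all the others, and has degree about $k$. Instead we use the true symmetries, in the analysis. Under scaling of $\ell_i$, the measure on $H_i$ is homogeneous of degree $-1$, while every other term splits into parts of degree $0$ and $1$. A quadratic polynomial in the scaling operator thus isolates $H_i$. This raises the degree of the test by only four, whatever the value of $k$.

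\paragraph{From a Symmetry to the Halfspaces.}
If $b(x)=Bx+\beta$ is tangent to $H_i$, then $u_i$ is an eigenvector of $B^T$. For a random symmetry, the corresponding eigenvalues are distinct. The difficulty is that the weights $w_i$ can have many different magnitudes, and $B$ is almost unconstrained in the directions of light halfspaces. We handle this by searching only among vectors of the form $\E[r\nabla f]$. Such a vector contains each $u_j$ with a small coefficient precisely when the eigenvector relation for $u_j$ is inaccurate. The two effects cancel, so we need no gap between heavy and light halfspaces. The same cancellation makes the final error nearly linear in $\eta$.

\subsection{Organization}

Section~\ref{sec:rec} proves Theorems~\ref{thm:rec-informal} and~\ref{thm:sym-informal}. Section~\ref{sec:learn} derives the learning results.

\section{Reconstructing Halfspaces from Low-Degree Chow Parameters}\label{sec:rec}

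Fix $d\ge0$, and assume that $|\theta_i|\le L$ for all $i$, where $L\ge1$. Set
\[
s_i=\|m_i\|_d,\qquad \Gamma=Ck\kappa L,
\]
where $C=C(d)\ge6$ exceeds the constants in~\eqref{eq:norms} for degrees up to $d+13$. The detailed version of Theorem~\ref{thm:rec-informal} is as follows.

\begin{theorem}\label{thm:rec}
There are an absolute constant $c_0$ and an algorithm with the following guarantee. Given $k,\kappa,L,\xi$ and $\hat\chi$ with $\|\hat\chi-\chi\|_{d+13}\le\xi$, it runs in time $\poly(n^{d+1},\kappa,1/\xi)$ and outputs $k$ affine functions. With probability at least $19/20$, they can be ordered and multiplied by nonzero scalars to give $\hat\ell_1,\ldots,\hat\ell_k$ with
\[
\|\hat\ell_i-\ell_i\|\le\Gamma^{c_0}\xi/s_i\qquad\text{whenever } s_i\ge\Gamma^{c_0}\xi .
\]
\end{theorem}

Call $i$ {\em heavy} if $s_i\ge\Gamma^{c_0}\xi$. We write $X\lesssim Y$ if $X\le\Gamma^cY$ for an absolute constant $c$ that does not depend on $c_0$, and $O^*(Y)$ for a term of norm $\lesssim Y$. The constant $c_0$ is chosen last.

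For an affine field $b$, put
\[
g_i=u_i\cdot b,\qquad t_i=\partial_{a_i}g_i .
\]
So $g_i$ is an affine function and $t_i$ is a scalar, both linear in $b$. We also define the operator
\[
T_ir=\partial_{a_i}^*(\ell_ir),
\]
which is the adjoint of differentiation along $\ell_ia_i$. It raises degrees by at most two. By~\eqref{eq:norms}, it has norm $\lesssim1$ in all the degrees we use. We first record how the functionals $m_i$ behave.

\begin{lemma}\label{lem:id}
For all polynomials $r$, indices $i,j$, vectors $e\perp U$ and affine fields $b$:
\begin{itemize}
\item[(i)] $m_i(r)=\chi(\partial_{a_i}^*r)$ and $m_i(\ell_ir)=0$;
\item[(ii)] $m_i(\partial_e^*r)=0$;
\item[(iii)] $m_j(T_ir)=-\delta_{ij}\,m_j(r)$;
\item[(iv)] $\Lambda_b(r)=\sum_jm_j(g_jr)$.
\end{itemize}
\end{lemma}
\begin{proof}
For a vector $a$ we have $\gamma\,\partial_a^*r=-\partial_a(\gamma r)$. Operators of this form commute with one another, and for affine $g$,
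\begin{equation}\label{eq:prod}
\partial_a^*(gr)=g\,\partial_a^*r-(\partial_ag)\,r,\qquad \partial^*_{ga}r=\partial_a^*(gr).
\end{equation}
Write $x=y+za_i$ with $y\in H_i$. Since $a_i\cdot u_i=1$, we have $dx=dz\,dS(y)$. As $z$ varies, $f$ is constant except for a jump of $\Delta_if(y)$ at $z=0$. Integrating in $z$ gives the first identity in (i). The second holds because $\ell_i$ vanishes on $H_i$.

Since $f$ is constant along $e$, the same argument gives $\chi(\partial_e^*r)=0$ for every $r$. Commuting $\partial_e^*$ past $\partial_{a_i}^*$ yields (ii).

For (iii) with $j\ne i$, we have $\partial_{a_j}\ell_i=0$, and so
\[
m_j(T_ir)=m_i\big(\partial_{a_j}^*(\ell_ir)\big)=m_i(\ell_i\,\partial_{a_j}^*r)=0 .
\]
For $j=i$, use $T_ir=\ell_i\partial_{a_i}^*r-r$ and (i).

Finally, $b=\sum_jg_ja_j+\sum_e(e\cdot b)e$, where $e$ runs over an orthonormal basis of $U^\perp$. Now (iv) follows from~\eqref{eq:prod}.
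\end{proof}

The algorithm relies on the next proposition, whose case $p=d$ is Theorem~\ref{thm:sym-informal}. We defer its proof to Section~\ref{ssec:sym}.

\begin{proposition}[Robust Inverse Symmetry]\label{prop:sym}
For every $p\le d+2$, every affine field $b$ and every $i$,
\[
\|m_i\|_p\cdot\|g_i-t_i\ell_i\|\lesssim\|\Lambda_b\|_{p+7}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:rec}}

Define a linear map from polynomials to $\R^n$ by $Gr=\chi(xr-\nabla r)$, where $\chi$ is applied to each coordinate. Thus $v\cdot Gr=\Lambda_v(r)$. Parts (iv) and (iii) of Lemma~\ref{lem:id} give
\begin{equation}\label{eq:G}
Gr=\sum_jm_j(r)\,u_j,\qquad G(-T_ir)=m_i(r)\,u_i .
\end{equation}
Let $\hat G$ and $\hat\Lambda_b$ be defined in the same way as $G$ and $\Lambda_b$, with $\hat\chi$ in place of $\chi$. By~\eqref{eq:norms},
\begin{equation}\label{eq:est}
|\hat Gr-Gr|\lesssim\xi\|r\|\ \text{ for } r\in\cP_{d+12},\qquad \|\hat\Lambda_b-\Lambda_b\|_{d+9}\lesssim\xi\|b\| .
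\end{equation}
The algorithm uses a radius $\rho=\Gamma^{-c_1}$, where $c_1$ is an absolute constant fixed in Lemma~\ref{lem:field}.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm} {\tt Halfspaces-From-Chow}
\begin{enumerate}
\item Let $P$ be the orthogonal projection onto the span of the top $k$ left singular vectors of $\hat G:\cP_{d+12}\to\R^n$.
\item Let $\cB$ be the space of fields $Bx+\beta$ with $B=PBP$ and $\beta=P\beta$. Give it the Euclidean norm $N$ defined by
\[
N(b)^2=\|b\|^2+\|\hat\Lambda_b\|_{d+9}^2/\xi^2 .
\]
Draw $b(x)=Bx+\beta$ from the standard Gaussian distribution of $(\cB,N)$.
\item For each multiple $t$ of $\xi$ in $[-11k\kappa,11k\kappa]$, find $r_t\in\cP_{d+2}$ maximizing $|\hat Gr|$ subject to
\[
\|r\|^2+|(B^T-tI)\hat Gr|^2/\xi^2\le1 .
\]
Set $v_t=\hat Gr_t$.
\item Repeat $k$ times: choose the remaining $t$ with the largest $|v_t|$, output the affine function $v_t\cdot b$, and delete all grid points within distance $2\rho$ of $t$.
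\end{enumerate}
}}
\bigskip

Step 3 is a generalized eigenvalue problem, so the running time is as claimed. Since $|f|\le1$, Lemma~\ref{lem:id}(i) gives $s_i\lesssim1$. We may assume that some index is heavy, and then $\xi\le\rho$ for large $c_0$.

We first check that Step 1 keeps each normal, to an accuracy that depends on its weight. The purpose of this step is to keep $n$ out of the error bound.

\begin{lemma}\label{lem:sub}
Let $\eps_j=|u_j-Pu_j|$. Then $\eps_j\,\|m_j\|_{d+10}\lesssim\xi$ for every $j$.
\end{lemma}
\begin{proof}
The map $G$ has rank at most $k$, so the $(k+1)$st singular value of $\hat G$ is at most $\|\hat G-G\|_{\rm op}$. Therefore $\|(I-P)G\|_{\rm op}\le2\|\hat G-G\|_{\rm op}\lesssim\xi$. Apply this to $-T_jr$, with $r\in\cP_{d+10}$, and use~\eqref{eq:G}.
\end{proof}

Next we show that the random field is an approximate symmetry with well-separated eigenvalues.

\begin{lemma}\label{lem:field}
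For a suitable $c_1$, the following hold with probability at least $19/20$:
\begin{itemize}
\item[(i)] $\|b\|\le10k$, and $\|m_j\|_{d+2}\,\|g_j-t_j\ell_j\|\lesssim\xi$ for every $j$;
\item[(ii)] for every heavy $i$ and every $j\ne i$, both $|t_i|$ and $|t_i-t_j|$ are at least $5\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\E[N(b)^2]=\dim\cB=k^2+k$, so $N(b)\le10k$ with probability at least $0.98$. On this event,~\eqref{eq:est} gives $\|\Lambda_b\|_{d+9}\lesssim\xi$. Part (i) now follows from Proposition~\ref{prop:sym} with $p=d+2$.

For (ii), recall that a linear functional $\lambda(b)$ is a centered Gaussian with standard deviation $\sup_{b'\in\cB}|\lambda(b')|/N(b')$. Fix a heavy $i$, and consider the projected symmetry
\[
b'=\ell_i'\,Pa_i\in\cB,\qquad \ell_i'(x)=Pu_i\cdot x-\theta_i .
\]
By Lemma~\ref{lem:id}(iv),
\[
\Lambda_{b'}(r)=\sum_j(Pu_j\cdot a_i)\,m_j(\ell_i'r).
\]
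Let $r\in\cP_{d+9}$ have norm at most one. For $j\ne i$ we have $|Pu_j\cdot a_i|\le\kappa\eps_j$. For $j=i$ we have $m_i(\ell_i'r)=m_i((\ell_i'-\ell_i)r)$ and $\|\ell_i'-\ell_i\|=\eps_i$. In both cases the $j$th term is $\lesssim\eps_j\|m_j\|_{d+10}\lesssim\xi$, by Lemma~\ref{lem:sub}. Since $\|b'\|\lesssim1$, it follows from~\eqref{eq:est} that $N(b')\lesssim1$.

As $i$ is heavy, Lemma~\ref{lem:sub} also gives $\eps_i\le1/(10\kappa^2)$ when $c_0$ is large. The scalars attached to $b'$ are $t_j(b')=(Pu_j\cdot a_i)(Pu_i\cdot a_j)$. Hence
\[
t_i(b')\ge(1-\kappa\eps_i)^2\ge0.8,\qquad |t_j(b')|\le\kappa^2\eps_i\le0.1\quad(j\ne i).
\]
So $t_i$ and $t_i-t_j$ have standard deviation $\gtrsim1$. For large $c_1$, each lies in $[-5\rho,5\rho]$ with probability at most $1/(100k^2)$. There are at most $k^2$ such functionals, and a union bound finishes the proof.
\end{proof}

From now on we condition on the conclusions of Lemma~\ref{lem:field}. In particular, $|t_j|\le10k\kappa$ for all $j$. Let $I_j=[t_j-\rho,\,t_j+\rho]$.

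\begin{lemma}\label{lem:decode}
The vectors computed in Step 3 have the following properties.
\begin{itemize}
\item[(i)] If $t$ lies in none of the intervals $I_j$, then $|v_t|\lesssim\xi$.
\item[(ii)] If $i$ is heavy and $t\in I_i$, then $v_t=m_i(r_t)\,u_i+O^*(\xi)$.
\item[(iii)] If $i$ is heavy, then some grid point $t\in I_i$ has $|v_t|\gtrsim s_i$.
\end{itemize}
\end{lemma}
\begin{proof}
The gradient of $g_j-t_j\ell_j$ is $B^Tu_j-t_ju_j$. So for $r\in\cP_{d+2}$, Lemma~\ref{lem:field}(i) gives
\[
|m_j(r)|\cdot|B^Tu_j-t_ju_j|\lesssim\xi\|r\| .
\]
This holds for all $j$, heavy or not. Combining it with~\eqref{eq:G} and~\eqref{eq:est}, we get, for every grid point $t$,
\begin{equation}\label{eq:pencil}
(B^T-tI)\hat Gr=\sum_j(t_j-t)\,m_j(r)\,u_j+O^*(\xi\|r\|).
\end{equation}
Take $r=r_t$, for which the left side has norm at most $\xi$ and $\|r\|\le1$. The inner product with $a_j$ shows that $|t_j-t|\,|m_j(r_t)|\lesssim\xi$. Hence $|m_j(r_t)|\lesssim\xi$ whenever $t\notin I_j$. Parts (i) and (ii) follow from~\eqref{eq:G}, because the interval of a heavy index is disjoint from all the other intervals.

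For (iii), choose $r_0\in\cP_d$ with $\|r_0\|=1$ and $m_i(r_0)=s_i$, and put $r=-T_ir_0$. Then $\|r\|\lesssim1$ and $m_j(r)=\delta_{ij}s_i$. Let $t$ be a grid point within $\xi$ of $t_i$. By~\eqref{eq:pencil}, $|(B^T-tI)\hat Gr|\lesssim\xi$, so $\Gamma^{-c}r$ is feasible in Step 3 for some absolute constant $c$. Finally, $|\hat Gr|\ge s_i-O^*(\xi)\ge s_i/2$.
\end{proof}

We can now finish the proof. Fix a heavy $i$, and let $t^*\in I_i$ be the point given by Lemma~\ref{lem:decode}(iii). While $t^*$ remains, every point $t$ chosen in Step 4 has $|v_t|\ge|v_{t^*}|\gtrsim s_i$. For large $c_0$, Lemma~\ref{lem:decode}(i) then places $t$ in some $I_j$. If $j\ne i$, this round deletes every grid point of $I_j$. It deletes none of $I_i$, because the two intervals are at distance at least $3\rho$. There are at most $k-1$ such rounds, so Step 4 chooses some $t\in I_i$ with $|v_t|\gtrsim s_i$.

By Lemma~\ref{lem:decode}(ii), this $t$ has $|m_i(r_t)|\gtrsim s_i$. Using Lemma~\ref{lem:field}(i) once more, the function output in this round is
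\[
v_t\cdot b=m_i(r_t)\,g_i+O^*(\xi)=m_i(r_t)\,t_i\,\ell_i+O^*(\xi).
\]
Divide by $m_i(r_t)t_i$, which has absolute value $\gtrsim s_i$ since $|t_i|\ge5\rho$. The result is within $O^*(\xi/s_i)$ of $\ell_i$. Different heavy indices have disjoint intervals, so they are matched to different outputs. Taking $c_0$ large proves Theorem~\ref{thm:rec}. \qed

\subsection{Proof of Proposition~\ref{prop:sym}}\label{ssec:sym}

For affine $g$, equation~\eqref{eq:prod} gives $g\,T_ir=T_i(gr)+(\partial_{a_i}g)\,\ell_ir$. By Lemma~\ref{lem:id}(iii), for all $i$ and $j$,
\begin{equation}\label{eq:comm}
m_j(g\,T_ir)=(\partial_{a_i}g)\,m_j(\ell_ir)-\delta_{ij}\,m_j(gr).
\end{equation}
Fix $i$, and let $M(r)=m_i(g_ir)$ be the contribution of $H_i$ to $\Lambda_b$. We first show that $M$ can be read off from $\Lambda_b$.

\begin{lemma}\label{lem:isolate}
For every polynomial $r$, we have $2M(r)=\Lambda_b(T_i^2r-T_ir)$.
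\end{lemma}
\begin{proof}
Let $A(r)=\sum_{j\ne i}(\partial_{a_i}g_j)\,m_j(\ell_ir)$. Sum~\eqref{eq:comm} over $j$ with $g=g_j$, and use $m_i(\ell_ir)=0$. This gives
\[
\Lambda_b(T_ir)=A(r)-M(r).
\]
Equation~\eqref{eq:comm} with $j\ne i$ and $g=\ell_i$ shows that $A(T_ir)=A(r)$. With $j=i$ and $g=g_i$, it shows that $M(T_ir)=-M(r)$. Therefore
\[
\Lambda_b(T_i^2r)=A(T_ir)-M(T_ir)=A(r)+M(r).
\]
Subtracting the two displays proves the lemma.
\end{proof}

It follows that $\|M\|_{p+3}\lesssim\|\Lambda_b\|_{p+7}$. It remains to bound $g_i-t_i\ell_i$ in terms of $M$.

\begin{lemma}\label{lem:coeff}
We have $\|m_i\|_p\,\|g_i-t_i\ell_i\|\lesssim\|M\|_{p+3}$.
\end{lemma}
\begin{proof}
Write
\[
g_i-t_i\ell_i=\alpha_0+\sum_{j\ne i}\alpha_j\ell_j+e\cdot x,
\]
where $\alpha_j=\partial_{a_j}g_i$ and $e\perp U$. We bound the three kinds of coefficients in turn. Choose $r\in\cP_p$ with $\|r\|=1$ and $m_i(r)=\|m_i\|_p$.

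For $j\ne i$, equation~\eqref{eq:comm} gives, for every polynomial $q$,
\begin{equation}\label{eq:coef}
M(T_jq)=\alpha_j\,m_i(\ell_jq).
\end{equation}
Take $q=\partial_{a_j}^*r$. Then $\ell_jq=T_jr+r$, so $m_i(\ell_jq)=m_i(r)$ by Lemma~\ref{lem:id}(iii). Hence $\alpha_j\,m_i(r)=M(T_j\partial_{a_j}^*r)$, and $|\alpha_j|\,\|m_i\|_p\lesssim\|M\|_{p+3}$.

Next, by~\eqref{eq:prod} and Lemma~\ref{lem:id}(ii),
\[
M(\partial_e^*r)=m_i\big(\partial_e^*(g_ir)\big)+(\partial_eg_i)\,m_i(r)=|e|^2\,m_i(r).
\]
Since $\|\partial_e^*r\|\lesssim|e|$, we obtain $|e|\,\|m_i\|_p\lesssim\|M\|_{p+1}$.

For the constant term, note that $(e\cdot x)r=\partial_e^*r+\partial_er$. Expanding $M(r)$ and using~\eqref{eq:coef} with Lemma~\ref{lem:id}(i) and (ii), we find
\[
\alpha_0\,m_i(r)=M(r)-\sum_{j\ne i}M(T_jr)-m_i(\partial_er).
\]
The last term is $\lesssim|e|\,\|m_i\|_p$, which we have already bounded. So $|\alpha_0|\,\|m_i\|_p\lesssim\|M\|_{p+2}$. The lemma follows, because $\|\ell_j\|\lesssim1$ for every $j$.
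\end{proof}

Lemmas~\ref{lem:isolate} and~\ref{lem:coeff} together prove Proposition~\ref{prop:sym}. \qed

\section{Robust Learning of Functions of Halfspaces under the Gaussian Distribution}\label{sec:learn}

In this section, $F$ is Boolean. We prove Theorems~\ref{thm:int} and~\ref{thm:circ} by running the algorithm of Section~\ref{sec:rec} with $d=0$, and then fitting a top gate to the recovered halfspaces.

\subsection{From Parameter Error to Classification Error}

We need to know that light halfspaces can be ignored, and that an error in a heavy one costs in proportion to its weight. The first statement follows from isoperimetry for a Gaussian restricted to a convex set.

\begin{fact}[\cite{BL96}]\label{fact:iso}
If $K$ is open and convex and $A$ is a finite union of polyhedra, then
\[
\min\{\gamma(K\cap A),\,\gamma(K\setminus A)\}\le2\int_{K\cap\partial A}\gamma\,dS .
\]
\end{fact}

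\begin{lemma}\label{lem:light}
For every $J\subseteq[k]$, there is a Boolean function $F_1$ of the inputs in $J$ such that
\[
\Pr[F_1(h)\ne f]\le2\sum_{i\notin J}w_i .
\]
If $F$ is a conjunction that involves every input in $J$, then $F_1$ can be taken to be a conjunction or identically zero.
\end{lemma}
\begin{proof}
The hyperplanes $H_i$ with $i\in J$ cut $\R^n$ into convex cells. On each cell, let $F_1$ take the more likely value of $f$. Inside the cells, the decision boundary of $f$ has total Gaussian surface area $\sum_{i\notin J}w_i$. Summing Fact~\ref{fact:iso} over the cells gives the bound. If $F$ is a conjunction as stated, then $f$ vanishes on all the cells but one.
\end{proof}

\begin{lemma}\label{lem:replace}
Let $R=\sqrt{2k}+L+1$. Let $\hat\ell_i$ be affine functions with $\|\hat\ell_i-\ell_i\|\le\delta_i$, and put $\hat h_i=\mathbf 1\{\hat\ell_i\ge0\}$. Suppose that $\zeta:=\kappa\sum_i\delta_i\le1/(40R^2)$. Then for every Boolean function $F_1$,
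\[
\Pr[F_1(\hat h)\ne f]\le2\Pr[F_1(h)\ne f]+8R\sum_i\delta_iw_i+e^{-L^2/2}.
\]
\end{lemma}
\begin{proof}
All the functions involved depend on a subspace of dimension at most $2k$, and we work in that subspace. The ball $\Omega=\{|x|\le R-1\}$ has probability at least $1-e^{-L^2/2}$. On it, $|\hat\ell_i-\ell_i|\le\delta_iR$. For $0\le j\le k$, define
\[
\Phi_j(x)=x+\sum_{i\le j}\big(\hat\ell_i(x)-\ell_i(x)\big)a_i .
\]
Then $\ell_i\circ\Phi_j$ equals $\hat\ell_i$ for $i\le j$, and equals $\ell_i$ for $i>j$. In particular, $\hat h=h\circ\Phi_k$.

The affine map $\Phi_j$ moves points of $\Omega$ by at most $\zeta R$, and its Jacobian is at least $(1-\zeta)^{2k}\ge39/40$. In the ball of radius $R$, moving a point by at most $\zeta R$ changes $\gamma$ by a factor of at most $e^{1/40}$. Hence, for every measurable set $A$,
\begin{equation}\label{eq:push}
\Pr[x\in\Omega,\ \Phi_j(x)\in A]\le2\gamma(A).
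\end{equation}

Suppose that $x\in\Omega$ and $f(\Phi_j(x))\ne f(\Phi_{j-1}(x))$. Then $\ell_j(x)$ and $\hat\ell_j(x)$ have different signs, and the $j$th input is pivotal. So $\Phi_{j-1}(x)$ has the form $y+za_j$, where
\[
y\in H_j,\qquad \Delta_jf(y)\ne0,\qquad |z|\le\delta_jR,\qquad |y|\le R,\qquad |y+za_j|\le R .
\]
For such points $\gamma(y+za_j)\le2\gamma(y)$, so they form a set of measure at most $4\delta_jRw_j$. By~\eqref{eq:push} and a union bound over $j$,
\[
\Pr[x\in\Omega,\ f(\Phi_k(x))\ne f(x)]\le8R\sum_j\delta_jw_j .
\]
To finish, apply~\eqref{eq:push} with $j=k$ and $A=\{F_1(h)\ne f\}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:int} and~\ref{thm:circ}}

Set $L=2\sqrt{\ln(k/\eta)}$. Let $\cF$ be the class of top gates on $\{0,1\}^k$. For Theorem~\ref{thm:int}, it consists of the conjunctions of literals and the zero function. For Theorem~\ref{thm:circ}(b), it consists of the LTFs. Both classes have size $2^{O(k^2)}$ and are closed under permuting and negating inputs. In both, a function consistent with given examples can be found in polynomial time if one exists. The algorithm is the following, with $\xi$ and $\eps_1$ specified below.
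\begin{enumerate}
\item Apply Fact~\ref{fact:chow} with $j=13$ to the corrupted sample $S$.
\item Run {\tt Halfspaces-From-Chow} with $d=0$, and threshold its outputs at zero to obtain $k$ Boolean features.
\item Draw $m=\lfloor1/(20\eps_1)\rfloor$ examples independently and uniformly from $S$. Output a function in $\cF$ of the $k$ features that is consistent with these examples.
\end{enumerate}

\paragraph{Removing Large Thresholds.}
For the analysis, whenever $|\theta_i|>L$, fix the $i$th input of $F$ to $h_i(0)$ and reset $\theta_i$ to zero. This gives a function $f_0$ with the same normals, a unate top gate, and thresholds bounded by $L$. We have $\Pr[f\ne f_0]\le ke^{-L^2/2}\le\eta^2$, so $\|f-f_0\|\le\eta$. With probability $9/10$, Step 1 therefore approximates the Chow parameters of $f_0$ to within a known bound $\xi=\tilde O(\eta)$, where $\xi\ge\eta$. From here on, $w_i$ denotes the weights of $f_0$.

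\paragraph{The Recovered Halfspaces Suffice.}
Since the top gate is unate, $s_i=w_i$. Let
\[
J=\{i: w_i\ge\Gamma^{c_0+4}\xi\}.
\]
With probability $19/20$, Theorem~\ref{thm:rec} provides, for every $i\in J$, a function $\hat\ell_i$ within $\delta_i=\Gamma^{c_0}\xi/w_i\le\Gamma^{-4}$ of $\ell_i$. Up to negation and a null set, $\hat h_i$ is one of our features. For $i\notin J$, set $\hat\ell_i=\ell_i$ and $\delta_i=0$.

Let $F_1$ be the function given by Lemma~\ref{lem:light}, which ignores the inputs outside $J$. Lemma~\ref{lem:replace} applies, because $R\le4kL$ and so $\zeta\le k\kappa\Gamma^{-4}\le1/(40R^2)$. We conclude that
\[
\Pr[F_1(\hat h)\ne f]\le\eps_0:=4k\Gamma^{c_0+4}\xi+8Rk\Gamma^{c_0}\xi+2\eta^2=\poly(k,\kappa)\cdot\tilde O(\eta).
\]
This proves Theorem~\ref{thm:circ}(a).

In the two remaining cases, we may take $F_1\in\cF$. For intersections, this is the last part of Lemma~\ref{lem:light}, since an input that was fixed has weight zero and is not in $J$. For Theorem~\ref{thm:circ}(b), we take $\eps_*\ge\eps_0$. A halfspace with $|\theta_i|>L$ would have weight at most $e^{-L^2/2}<\eps_*$, so $f_0=f$. Then $J=[k]$, and we can use $F_1=F$.

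\paragraph{Fitting the Top Gate.}
The class of all $\cF$-functions of $k$ halfspaces has VC dimension $\poly(n)$. So, if $|S|$ is a large enough polynomial in $n/\eta$, then with probability $0.99$ every member of this class has true error within $\eta$ of its error on the clean sample. Its true error is then within $2\eta$ of its error on $S$. This holds for all members at once, so it does not matter that the features depend on $S$.

In particular, some function in $\cF$ of our features has error at most $\eps_1:=\eps_0+2\eta$ on $S$. We may assume that $\eps_1\le1/100$, as otherwise there is nothing to prove. With probability at least $19/20$, this function is consistent with all $m$ examples in Step 3, and so the step finds a consistent function. By a union bound over $\cF$, with probability at least $1-e^{-4}$ every consistent function has error at most $(\ln|\cF|+4)/m=O(k^2\eps_1)$ on $S$. The output therefore has true error $O(k^2\eps_1)$, and we let $\eps_*$ be this bound.

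The failure probabilities sum to less than $1/3$. On clean data, taking $\eta$ to be a suitable constant power of $\eps/(2k\kappa)$ gives error at most $\eps$. This proves both theorems. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

With probability at least $0.995$, all the perturbed normals have length $O(1)$. Fix $i$ and condition on the other normals. The orthogonal complement of their span has dimension $q\ge n-k+1$. The projection of the $i$th normal onto this complement is a shifted $N(0,\sigma^2I_q/n)$ vector. A shift cannot increase the Gaussian measure of a centered ball. So this projection has length at most $c\sigma$ with probability at most $\Pr[|Z|^2\le c^2n]$, where $Z\sim N(0,I_q)$.

For any $k\le n$, this probability is at most $c\sqrt n$. Taking $c=1/(200k\sqrt n)$ and a union bound over $i$ shows that the perturbed halfspaces are $O(k\sqrt n/\sigma)$-independent with probability $0.99$.

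If $k\le n/2$, then $q\ge n/2\ge k$, and the probability is at most $(2ec^2)^{q/2}$. A small absolute constant $c$ now suffices for the union bound, so the halfspaces are $O(1/\sigma)$-independent. In both cases, Theorem~\ref{thm:int} completes the proof. \qed

\end{document}
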